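# A Short Proof of the Robustness of SDPs for Partial Recovery of Subgaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the main theorem of [Che16]: the k-means semidefinite program approximately recovers the clusters of a subgaussian mixture after an adversary moves $\epsilon_0N$ points. The proof expands one quadratic form and bounds one operator norm. The printed theorem needs a correction, because its parameter $R_0$ is introduced as a distance but used as a change in squared distances. Under the second meaning we prove the printed bound. Under the first we prove the bound with $R_0^2$, and show that the square is necessary. The same computation gives a stronger denoising theorem.

## 1 Introduction

The k-means problem asks for a partition of $N$ points into $k$ clusters with the least total squared distance to the cluster means. It is hard in the worst case, and Peng and Wei [PW07] proposed relaxing it to a semidefinite program (SDP). Does this relaxation find the clusters of a subgaussian mixture, even when some of the points have been tampered with?

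Mixon, Villar and Ward [MVW16] treated uncorrupted data. Following Guédon and Vershynin [GV15], they built a random reference objective whose minimizer is the true clustering, and estimated its distance from the real objective in a support norm. Chen [Che16] added the adversary. That proof imports the lemmas and probabilistic estimates of [MVW16], and controls the support norm of each move by symmetrizing an auxiliary SDP.

Later work obtained exponentially small misclassification rates through more elaborate analyses. Giraud and Verzelen [GiV18] and J. Chen and Yang [CY26] did so for uncorrupted mixtures. Fei and Y. Chen [FC18] did so for a different SDP with equal cluster sizes, and also allowed a monotone adversary.

Our proof regards the corruption as part of the noise, and has three parts:

- a feasible matrix that has small cost on the noiseless data is close to the truth;
- the minimizer for the observed data has small cost on the noiseless data;
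- the subgaussian noise matrix has small operator norm.

The first part is a variant of [MVW16, Lemma 8], and the third is the standard net argument [Ver12]. We prove both. Our contribution is the second part, Lemma 3.3, whose few lines replace the reference objective, the support norm with its estimates, and the symmetrization.

Two ideas in that lemma are borrowed. Comparing the minimizer directly with the truth, and separating signal, cross and noise terms, is the approach of [GiV18, FC18]. Using the low rank of the matrix of centers, so that the noise costs a factor $k$ instead of the dimension, comes from spectral clustering [McS01, VW04, KK10]; see in particular [AS12, Fact A.1]. What shortens the argument here is that one application of Cauchy–Schwarz absorbs the cross term into the signal term.

## 2 Preliminary: The Model and Chen's Theorem

**The mixture.** We observe independent points $x_i=\gamma_{t(i)}+r_i\in\mathbb R^m$ for $i\in[N]$. The labels $t(i)\in[k]$ are fixed, $k\ge2$, and the $r_i$ are centered and subgaussian. Cluster $t$ has $n_t\geq1$ points and indicator vector $1_t$. Put
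$$\alpha=n_{\max}/n_{\min},\qquad \Delta_{\min}=\min_{a\ne b}\|\gamma_a-\gamma_b\|_2>0 .$$
Let $\sigma^2=\sigma_{\max}^2>0$ be the largest eigenvalue among the covariance matrices. Subgaussianity means that for some $K\ge1$,
$$\mathbb E\exp\big(\langle u,r_i\rangle^2/(K^2\sigma^2)\big)\le2\qquad\text{for all } i \text{ and all unit vectors }u.$$
For every Gaussian mixture one can take $K^2=8/3$.

Let $P,M,G$ be the $m\times N$ matrices with columns $x_i,\gamma_{t(i)},r_i$, so that $P=M+G$.

**The program.** With $D_{ij}=\|x_i-x_j\|_2^2$, the SDP is
$$\text{minimize } \operatorname{Tr}(DX)\quad\text{subject to}\quad \operatorname{Tr}X=k,\quad X1=1,\quad X\ge0,\quad X\succeq0 .$$
The true clustering is encoded by the feasible matrix $X_R=\sum_t n_t^{-1}1_t1_t^T$.

**The corruption.** An adversary who has seen the sample makes at most $\epsilon_0N$ moves, each affecting a different point. This turns $P,D$ into $P',D'$. Let $X_{D'}$ be any minimizer for $D'$.

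Theorem 3.1 of [Che16] assumes $\alpha\lesssim k\lesssim m$ and $N>\max\{c_1^2m,\ c_2\log(2/\eta),\ \log(c_3/\eta)\}$. It asserts that $\|X_{D'}-X_R\|_F^2\le\epsilon$ with probability at least $1-2\eta$, provided
$$\Delta_{\min}^2\ge\frac C\epsilon\,k\alpha\,(\epsilon_0R_0+k\sigma^2).\tag{$*$}$$

Two points in this statement need care. First, [Che16] gives $R_0$ two different meanings:

- **(A)** A move displaces its point by a distance of at most $R_0$. This is how the model is described there.
- **(B)** A move changes each entry in its point's row and column of the squared-distance matrix by at most $R_0$. This is what the proof uses, in the step $|u_j|\le r$ of its Lemma 3.4.

Condition (A) does not imply (B), and under (A) the printed theorem is false (Proposition 3.6). We prove $(*)$ as printed under (B), and with $R_0^2$ in place of $R_0$ under (A). The latter includes the printed statement whenever $R_0\le1$.

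Second, the sample-size constants, although called universal, must depend on $K$ (Remark 3.7). We make this dependence explicit. Our constant $C$ is absolute.

## 3 A Direct Proof of Robustness

**Step 1: Approximation.** We first bound the distance from $X_{D'}$ to the truth.

**Theorem 3.1.** *Let $\eta\in(0,1)$ and $N\ge K^4\max\{2m,\log(1/\eta)\}$. Put $b=R_0^2$ under (A), and $b=R_0$ under (B). With probability at least $1-\eta$, for every corruption and every minimizer $X_{D'}$,*
$$\|X_{D'}-X_R\|_F^2\le\frac{408\,k\alpha\,(\epsilon_0b+k\sigma^2)}{\Delta_{\min}^2}.$$
*In particular, $\|X_{D'}-X_R\|_F^2\le\epsilon$ provided $\Delta_{\min}^2\ge\frac{408}{\epsilon}k\alpha(\epsilon_0b+k\sigma^2)$.*

The assumption $\alpha\lesssim k\lesssim m$ is not needed.

For a feasible $X$ and any matrix $A$ with columns $a_1,\dots,a_N$, define the cost
$$q_X(A):=\frac12\sum_{i,j}X_{ij}\|a_i-a_j\|_2^2=\operatorname{Tr}\big(A(I-X)A^T\big)=\|A\|_F^2-\|AX^{1/2}\|_F^2 .\tag1$$
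The middle equality is the usual graph Laplacian identity, and follows by expanding the squares and using $X1=1$. Note that $\operatorname{Tr}(DX)=2q_X(P)$.

Since $X\ge0$, the cost is nonnegative for every $A$, so $0\preceq X\preceq I$. Hence $X^2\preceq X$ and $(I-X)^2\preceq I-X$, which give
$$\|X\|_F^2\le k,\qquad \|A(I-X)\|_F^2\le q_X(A).\tag2$$

**Lemma 3.2.** *Every feasible $X$ satisfies $\displaystyle\|X-X_R\|_F^2\le\frac{4\,q_X(M)}{n_{\min}\Delta_{\min}^2}$.*

*Proof.* By (2) and $1_t^TX1=n_t$,
$$\|X-X_R\|_F^2\le2k-2\operatorname{Tr}(XX_R)=2\sum_t\frac{1_t^TX(1-1_t)}{n_t}\le\frac2{n_{\min}}\sum_{i,j:\,t(i)\ne t(j)}X_{ij}.$$
By the definition of $q_X$, the last sum is at most $2q_X(M)/\Delta_{\min}^2$. □

In [MVW16, Che16], $X_R$ is defined as the minimizer for a reference matrix that is constant on the diagonal blocks and strictly larger elsewhere. Such a minimizer vanishes off those blocks, so Lemma 3.2 shows that the two definitions agree.

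**Lemma 3.3.** *Let $H$ be any $m\times N$ matrix, and put $E=G+H$ and $\rho=\sqrt k\,\|G\|_{2\to2}+\|H\|_F$. If $X$ is feasible and $q_X(M+E)\le q_{X_R}(M+E)+\tau$, then*
$$q_X(M)\le6\rho^2+2\tau .$$

*Proof.* Let $\Pi$ be the orthogonal projection onto the span of the centers, so $\Pi M=M$. Both $\Pi$ and $X^{1/2}$ have operator norm at most $1$ and Frobenius norm at most $\sqrt k$. Therefore
$$\|\Pi E\|_F\le\rho,\qquad\|EX^{1/2}\|_F\le\rho.\tag3$$
The columns of $M$ are constant on each cluster, so $q_{X_R}(M+E)=q_{X_R}(E)\le\|E\|_F^2$.

Write $s=\sqrt{q_X(M)}$. Expand by (1), then apply Cauchy–Schwarz with (2) and (3):
$$\begin{aligned}\|E\|_F^2+\tau\ \ge\ q_X(M+E)&=s^2+2\langle M(I-X),\Pi E\rangle+\|E\|_F^2-\|EX^{1/2}\|_F^2\\&\ge s^2-2s\rho+\|E\|_F^2-\rho^2 .\end{aligned}$$
The term $\|E\|_F^2$ cancels, and $2s\rho\le s^2/2+2\rho^2$ finishes the proof. □

**Lemma 3.4.** *If $N\ge K^4\max\{2m,\log(1/\eta)\}$, then $\|G\|_{2\to2}\le4\sigma\sqrt N$ with probability at least $1-\eta$.*

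*Proof.* Fix a unit vector $u$. Put $\theta=K^{-2}\le1$ and $W_i=\theta\langle u,r_i\rangle^2/\sigma^2$, so that $\mathbb EW_i\le\theta$ and $\mathbb Ee^{W_i}\le2$. Comparing power series gives $e^{\theta w}\le1+\theta w+\theta^2(e^w-1)$ for $w\ge0$. Hence $\mathbb Ee^{\theta W_i}\le1+2\theta^2\le e^{2\theta^2}$. By independence and Markov's inequality,
$$\Pr\big(\|G^Tu\|_2>2\sigma\sqrt N\big)=\Pr\Big(\sum_iW_i>4\theta N\Big)\le e^{-2\theta^2N}.$$

A maximal $\frac12$-separated subset $S$ of the unit sphere has at most $5^m\le e^{2m}$ points, by comparison of volumes. Every unit vector is within $\frac12$ of $S$, so $\|G\|_{2\to2}\le2\max_{u\in S}\|G^Tu\|_2$. The failure probability is therefore at most $e^{2m-2N/K^4}\le\eta$. □

*Proof of Theorem 3.1.* Work on the event of Lemma 3.4, which does not involve the adversary, and let $X=X_{D'}$.

Under (A), optimality of $X$ is the hypothesis of Lemma 3.3 with $H=P'-P$ and $\tau=0$. Since $\|H\|_F^2\le\epsilon_0NR_0^2$, Cauchy–Schwarz gives
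$$\rho^2\le N\big(4\sigma\sqrt k+R_0\sqrt{\epsilon_0}\big)^2\le17N(k\sigma^2+\epsilon_0R_0^2).\tag4$$

Under (B), each move changes the objective value of any feasible matrix by at most $2R_0$, because its rows and columns are nonnegative and sum to $1$. Hence $\operatorname{Tr}(DX)\le\operatorname{Tr}(DX_R)+4\epsilon_0NR_0$. So Lemma 3.3 applies with $H=0$, $\tau=2\epsilon_0NR_0$ and $\rho^2\le16Nk\sigma^2$.

In both cases, Lemmas 3.2 and 3.3 give
$$\|X-X_R\|_F^2\le\frac{24\rho^2+8\tau}{n_{\min}\Delta_{\min}^2}\le\frac{408\,N(\epsilon_0b+k\sigma^2)}{n_{\min}\Delta_{\min}^2},$$
and $N/n_{\min}\le k\alpha$. □

**Step 2: Denoising.** The columns of $P'X_{D'}$ are the estimated centers. The columns of $PX_R$ are the centroids $\tilde\gamma_t$ of the uncorrupted clusters. Lemma 3.3 compares them directly.

**Theorem 3.5.** *Under (A), on the event of Lemma 3.4,*
$$\frac1N\|P'X_{D'}-PX_R\|_F^2\le340\,(\epsilon_0R_0^2+k\sigma^2).$$
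*No condition on the separation or on the relative cluster sizes is required.*

*Proof.* Put $X=X_{D'}$ and $E=P'-M$. Since $MX_R=M$,
$$P'X-PX_R=-M(I-X)+EX-GX_R .$$
The first term has Frobenius norm at most $\sqrt6\,\rho$, by (2) and Lemma 3.3. The second has norm at most $\|EX^{1/2}\|_F\le\rho$, and the third at most $\sqrt k\,\|G\|_{2\to2}\le\rho$. Now use $(\sqrt6+2)^2\le20$ and (4). □

This implies the denoising bound [Che16, Theorem 3.5]. The proof given there uses $\|P'-P\|_F^2\le\epsilon_0R_0N$, so under (A) its $R_0$ must again be read as $R_0^2$. Up to a constant, its bound is then
$$\big(k\epsilon_0R_0^2+\|\Gamma\|_{2\to2}^2\big)\,\frac{\epsilon_0R_0^2+k\sigma^2}{\Delta_{\min}^2},$$
where $\Gamma$ has columns $\tilde\gamma_a-\frac1k\sum_t\tilde\gamma_t$. By the law of large numbers,
$$\|\Gamma\|_{2\to2}^2\ge\tfrac12\|\tilde\gamma_1-\tilde\gamma_2\|_2^2\ge\tfrac14\Delta_{\min}^2$$
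with probability tending to one as the clusters grow. So that bound is at least a constant multiple of ours.

**Necessity of the corrections.** The following two examples justify the changes made in Section 2. Neither is used in the proofs above.

**Proposition 3.6.** *Let $f\geq0$. Suppose that Theorem 3.1 of [Che16] holds under (A) with $\epsilon_0f(R_0)$ in place of $\epsilon_0R_0$ in $(*)$, even just for spherical Gaussians. Then $f(R_0)\ge R_0^2/(2C)$ for every $R_0>0$. In particular, $f(R_0)=R_0$ is impossible.*

*Proof.* Suppose $f(R_0)<R_0^2/(2C)$. Fix any rational $\epsilon_0\in(0,\frac12]$, and take $\epsilon=\epsilon_0$, $\eta=\frac14$ and $k=m=2$. Draw $n$ points from each $\mathcal N(\gamma_t,\sigma^2I)$, where $\|\gamma_1-\gamma_2\|_2=R_0$, $n$ is large, and $\epsilon_0n$ is an integer. Translate the first $\epsilon_0n$ points of each cluster by the vector from their own center to the other center.

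The separation condition reads $R_0^2\ge2C(f(R_0)+2\sigma^2/\epsilon_0)$, which holds for small $\sigma$. So $\|X_{D'}-X_R\|_F\le\sqrt{\epsilon_0}$ with probability at least $\frac12$.

However, the new data form an uncorrupted sample for another balanced partition. Its matrix $Y$ satisfies $\operatorname{Tr}(X_RY)=2(1-\epsilon_0)^2+2\epsilon_0^2$, so
$$\|X_R-Y\|_F^2=8\epsilon_0(1-\epsilon_0)\ge4\epsilon_0 .$$
For small $\sigma$, our Theorem 3.1 with no moves gives $\|X_{D'}-Y\|_F<\sqrt{\epsilon_0}$ with probability at least $\frac34$. The two events intersect, contradicting the triangle inequality. □

**Remark 3.7.** The constants cannot all be independent of $K$, even without corruption. Take $k=m=2$, two clusters of size $n\ge10$, and any fixed separation $\Delta\ge1$. Let $v$ be a unit vector orthogonal to $\gamma_1-\gamma_2$, and put $T^2=10n\Delta^2$. In the first cluster let the noise be $\pm Tv$ with probability $1/(2T^2)$ each, and $0$ otherwise. Let the second cluster have no noise. These distributions are bounded, hence subgaussian, and $\sigma=1$.

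With probability $nT^{-2}(1-T^{-2})^{n-1}\ge1/(20\Delta^2)$, exactly one point $x_i$ has nonzero noise. The partition that isolates it has objective value at most $2n\Delta^2$, while every feasible $X$ has $\operatorname{Tr}(DX)\ge2T^2(1-X_{ii})$. So every minimizer has $X_{ii}\ge0.9$, and hence $\|X-X_R\|_F^2\ge0.64$. For $\epsilon=\frac12$, the failure probability therefore does not tend to zero as $n\to\infty$, however large $\Delta$ is.

## 4 Conclusion and Future Research

Both robustness theorems of [Che16], in their corrected form, follow from one deterministic estimate on the noiseless cost of the SDP solution. The sample enters only through $\|G\|_{2\to2}$, and under (A) the adversary enters only through $\|P'-P\|_F$. The bounds under (A) therefore also hold when every point is moved, as long as the mean squared displacement is at most $\epsilon_0R_0^2$. It would be interesting to find an equally short argument for the exponential rates of [GiV18, FC18], together with an additive term for this kind of corruption.
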